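# Horn Cardinality Rules with Shared Antecedents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn cardinality rule makes a proposition true whenever at least $k$ members of a given set of propositions are true. Hooker and Yan found the convex hull of one such rule. We find all facets for a system of any number of rules, with arbitrary thresholds, provided the antecedent sets form disjoint chains under inclusion and contain no consequent. Rules may share consequents, and the consequents may be cardinality conditions on disjoint sets. For single-proposition consequents, we also describe the hull when converse rules and implications among consequents are added. Both descriptions use only the original variables and can be separated in polynomial time. The chain condition is sharp in one precise sense. On chains, the nonzero antecedent coefficients of a facet are all equal, whereas every other pattern of overlaps gives arbitrarily large coefficient ratios once propositions may be duplicated.

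## 1 Introduction

Logical conditions enter an integer programming model as linear inequalities, and the choice of inequalities determines the strength of the linear relaxation. The strongest choice describes the convex hull of the feasible 0-1 points. Hooker and Yan [11] obtained such a description for the *Horn cardinality rule*,

> If at least $k$ of the propositions in $S$ are true, then $y$ is true.

A rule base often counts the same propositions more than once. A planning model might require a depot if two plants open in the first year, a second depot if five open in the first three years, and a rail link if seven open in those three years. Because these rules share many propositions, representing each one by its own hull leaves a weak relaxation. A disjunction over the truth values of the consequents is exact, but it has exponentially many terms.

We describe the hull of the whole system. Suppose rule $j$ has antecedent set $S_j$, threshold $k_j$ and consequent $y_j$, where the sets $S_j$ are nested and contain no consequent. Then the hull consists of the points of the unit cube that satisfy

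$$\sum_{i\in T}x_i\;\le\;\sum_{s=0}^{|T|-1}\min\{\,y_j:\ |T\cap S_j|\ge k_j+s\,\}\tag{1}$$

for every set $T$ of antecedent propositions, an empty minimum being 1. Our main result, Theorem 3, says exactly which linear inequalities contained in (1) define facets. It also allows several disjoint chains, shared consequents, and consequents of the form "at least $l$ of $C$" on disjoint sets $C$.

Earlier extensions of [11] treat one rule or one disjunction. Yan and Hooker [16] found the hull of "at least $k$ of $S$ implies at least $l$ of $C$"; see also Balas [2]. This is the one-rule case of Theorem 3. Balas, Bockmayr, Pisaruk and Wolsey [3] went on to unions of monotone polytopes in different spaces and to unions of polymatroids, a direction we do not pursue. Han and Gómez [9] convexified a single sign neuron, which for binary inputs and unit weights is one rule together with its converse.

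The closest results we know for many conditions concern nested monomials. Fischer, Fischer and McCormick [6] treat these over a matroid. Chen, Dash and Günlük [4] treat them under lower and upper bounds on the total cardinality. In our terms, the set in [4] consists of nested rules and their converses, all with threshold 1, together with two unconditional bounds. Its feasible consequent vectors are the vertices of a simplex, and the analysis uses this fact. Theorem 2 covers that set and permits arbitrary thresholds, for which there may be exponentially many feasible consequent vectors.

Our inequalities have the telescoping form of the star or mixing inequalities of Atamtürk, Nemhauser and Savelsbergh [1] and Günlük and Pochet [8], which are also used in [4]. Kılınç-Karzan, Küçükyavuz and Lee [12] explain that form through submodularity. Validity is therefore no surprise. What has to be shown is that mixing suffices when the role of the continuous variable is played simultaneously by exponentially many dependent subset sums. For this we use lattice arguments of Topkis [15], the greedy inequalities of Edmonds [5] and Lovász [13], and Hoffman's circulation theorem [10].

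Section 2 defines the systems and shows how weak a rule-by-rule representation can be. Section 3 derives the convex hull and its facets. Section 4 gives a separation algorithm and shows what happens beyond chains. Section 5 lists open questions.

## 2 Rule-by-Rule Representation

We identify propositions with 0-1 variables, and write $x(T)=\sum_{i\in T}x_i$ and $[i]=\{1,\dots,i\}$. The symbol $(S)_k$, where $1\le k\le |S|$, means that at least $k$ propositions in $S$ are true.

The propositions $x_i$, $i\in N$, are partitioned into linearly ordered *blocks*, and $S$ denotes an initial segment of a block. A family of sets can be presented in this way exactly when it splits into chains whose largest members are disjoint. We call such a family *chained*.

A *chain system* has further propositions $y_j$, $j\in J$, and any number of rules of the forms

$$(S)_k\Rightarrow y_j,\qquad y_j\Rightarrow (S)_k,\qquad y_j\Rightarrow y_{j'},\qquad y_j,\qquad \neg y_j. \tag{2}$$

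A proposition $y_j$ may occur in several blocks' rules, and the implications may form cycles. We assume that the system is satisfiable.

A *forward system* has further propositions $v_i$, partitioned into sets $C_j$, $j\in J$. Each $C_j$ has one threshold $l_j$, and there may be any number of rules

$$(S)_k\Rightarrow (C_j)_{l_j}. \tag{3}$$

When $|C_j|=1$, these are Horn cardinality rules.

Two rules already suffice to make the intersection of the individual hulls a poor relaxation.

**Theorem 1** *Let $|N|=n\ge2$, and consider the rules $(N)_1\Rightarrow y_1$ and $(N)_2\Rightarrow y_2$. Subject to $x(N)=1$, the minimum of $y_1+(n-1)y_2$ is 1 over the hull of the system, but at most $1/n$ over the intersection of the hulls of the two rules.*

*Proof:* Every feasible 0-1 point satisfies $x(N)\le y_1+(n-1)y_2$. Equality holds when $x$ is a unit vector and $y=(1,0)$. This proves the first claim.

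Now take $x=(1/n,\dots,1/n)$ and $y=(1/n,0)$. This point is a convex combination of the origin and the point with $x=(1,\dots,1)$, $y=(1,0)$, both of which satisfy the first rule. It is also the average of $n$ points in which $x$ runs through the unit vectors, $y_2=0$, and $y_1=1$ exactly once. These satisfy the second rule. □

## 3 Convex Hull Representation of Systems of Rules

We begin with a chain system. Let $F$ be its set of feasible 0-1 points. For $Y\subseteq J$, let $F_Y$ be the set of $x$ that are feasible when exactly the $y_j$ with $j\in Y$ are true. Put $\mathcal L=\{Y:F_Y\ne\emptyset\}$, and for $Y\in\mathcal L$ define

$$f(T,Y)=\max_{x\in F_Y}x(T),\qquad g(T,Y)=\min_{x\in F_Y}x(T).$$

For use in Section 4, we prove the first two lemmas in a wider setting: $N$ is the node set of a rooted forest, and each $S$ in (2) is a path starting at a root. In a chain system, every tree is a path.

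**Lemma 1** *If $x\in F_Y$ and $x'\in F_{Y'}$, there are $x^\vee\in F_{Y\cup Y'}$ and $x^\wedge\in F_{Y\cap Y'}$ with $x^\vee+x^\wedge=x+x'$. Hence $\mathcal L$ is closed under union and intersection, $f(T,\cdot)$ is supermodular, and $g(T,\cdot)$ is submodular.*

*Proof:* Let $\sigma_i$ be the sum of $x$ along the path from the root to $i$. The map $x\mapsto\sigma$ is linear and invertible. An integer vector $\sigma$ comes from a 0-1 vector exactly when each $\sigma_i$ exceeds the value at the parent of $i$ by 0 or 1, the value above a root being 0. This property is preserved by componentwise maximum and minimum.

Each rule in (2) either fixes a coordinate of $(\sigma,y)$, or says that if one coordinate reaches a given level then another reaches a given level. Such conditions are also preserved by maximum and minimum. So we may take $x^\vee$ and $x^\wedge$ to correspond to $\max(\sigma,\sigma')$ and $\min(\sigma,\sigma')$. The claims about $f$ and $g$ follow by choosing $x$ and $x'$ optimal. □

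The *level sets* of $y\in[0,1]^J$ are the distinct sets $Y_1\subset\dots\subset Y_q$ of the form $\{j:y_j>\theta\}$ with $0\le\theta<1$. Let $\lambda_t$ be the length of the interval of values $\theta$ that give $Y_t$. Then $y=\sum_t\lambda_t\mathbf 1_{Y_t}$. This is the only way to write $y$ as a convex combination, with positive weights, of the incidence vectors of a chain.

**Lemma 2** *Let $y\in[0,1]^J$. Then $(x,y)\in conv(F)$ if and only if all level sets of $y$ belong to $\mathcal L$ and*

$$x\in\sum_t\lambda_t\,conv(F_{Y_t}).\tag{4}$$

*Proof:* Sufficiency is clear. For necessity, write $(x,y)$ as a convex combination of points of $F$, chosen to maximize the weighted average of $|Y|^2$. Suppose two points of positive weight have incomparable sets $Y$ and $Y'$. By Lemma 1, we can move a small equal weight from them to points with sets $Y\cup Y'$ and $Y\cap Y'$ without changing $(x,y)$. This increases the average, a contradiction.

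The sets in use therefore form a chain, and so they are the level sets of $y$. Grouping the points by their sets gives (4). □

From now on the system is a chain system. The next lemma is an instance of the addition rule for generalized polymatroids (see Frank and Tardos [7]). We give a flow proof because it also yields a separation algorithm.

**Lemma 3** *If $Y_1,\dots,Y_q\in\mathcal L$, then (4) holds if and only if, for every subset $T$ of a block,*

$$\sum_t\lambda_t\,g(T,Y_t)\;\le\; x(T)\;\le\;\sum_t\lambda_t\,f(T,Y_t).\tag{5}$$

*Proof:* Necessity is clear. Each $F_{Y_t}$ is a product over the blocks, so we may assume there is one block $[n]$. Then $F_{Y_t}$ consists of the 0-1 points satisfying integer bounds $\alpha_{ti}\le x([i])\le\beta_{ti}$. The constraint matrix has consecutive ones, so these bounds and $0\le x\le1$ describe $conv(F_{Y_t})$.

Build a network with nodes $i$ and $(t,i)$, for $i\in[n]$ and $t\in[q]$, and a sink $\omega$ that stands for every $(t,n+1)$. The arc from $i$ to $(t,i)$ has bounds $[0,\lambda_t]$. The arc from $(t,i)$ to $(t,i+1)$ has bounds $[\lambda_t\alpha_{ti},\lambda_t\beta_{ti}]$. Node $i$ has supply $x_i$, the sink has supply $-x([n])$, and the other nodes have supply 0. A feasible flow exists exactly when (4) holds.

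For a node set $K$, let $\kappa(K)$ be the sum of the upper bounds on arcs leaving $K$, minus the sum of the lower bounds on arcs entering it. Hoffman's theorem [10] says that a feasible flow exists if and only if no $K$ has total supply greater than $\kappa(K)$. Suppose some $K$ does.

*Case 1.* $\omega\notin K$. The supply of $K$ is $x(T)$, where $T=K\cap[n]$. Choose $x^t\in F_{Y_t}$ with $x^t(T)=f(T,Y_t)$. The vector $\sum_t\lambda_tx^t$ admits a feasible flow, so $\sum_t\lambda_tf(T,Y_t)\le\kappa(K)<x(T)$.

*Case 2.* $\omega\in K$. The supply of $K$ is $-x(T)$, where $T=[n]\setminus K$. Choosing minimizers instead gives $-\sum_t\lambda_tg(T,Y_t)\le\kappa(K)<-x(T)$.

In both cases (5) fails. □

To make (5) linear in $y$, take a maximal chain $Z=(Z_0\subset\dots\subset Z_u)$ in $\mathcal L$, and choose $j_t\in Z_t\setminus Z_{t-1}$. For a function $\varphi$ on $\mathcal L$, put

$$\varphi^Z(y)=\varphi(Z_0)+\sum_{t=1}^u\big(\varphi(Z_t)-\varphi(Z_{t-1})\big)y_{j_t}.$$

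The following is the greedy inequality of [5, 13], stated for a lattice of sets.

**Lemma 4** *If $\varphi$ is supermodular, then $\varphi(Y)\le\varphi^Z(\mathbf 1_Y)$ for all $Y\in\mathcal L$, with equality for $Y\in Z$.*

*Proof:* Equality on $Z$ is immediate. Since $Z_0$ and $Z_u$ are the least and greatest members of $\mathcal L$,

$$\varphi(Y)-\varphi(Z_0)=\sum_t\big(\varphi(Y\cap Z_t)-\varphi(Y\cap Z_{t-1})\big).$$

By maximality, $(Y\cap Z_t)\cup Z_{t-1}$ is either $Z_{t-1}$ or $Z_t$. In the first case $j_t\notin Y$, and the $t$-th term is zero. In the second case $j_t\in Y$, and supermodularity bounds the term by $\varphi(Z_t)-\varphi(Z_{t-1})$. □

**Theorem 2** *The convex hull of a chain system is described by*

*(i) the bounds $0\le y\le1$, and those relations $y_j=0$, $y_j=1$ and $y_j\le y_{j'}$ that hold on $F$;*

*(ii) for every subset $T$ of a block and every maximal chain $Z$ in $\mathcal L$, the inequalities*

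$$g(T,\cdot)^Z(y)\;\le\;x(T)\;\le\;f(T,\cdot)^Z(y).\tag{6}$$

*Proof:* Validity follows from Lemmas 1 and 4, applied to $f$ and $-g$.

Suppose $(x,y)$ satisfies (i) and (ii), and let $Y$ be a level set of $y$. By (i), $Y$ contains the least member of $\mathcal L$. If $j\in Y$, then $y_j>0$, so some member of $\mathcal L$ contains $j$. Again by (i), the least such member is contained in $Y$. Thus $Y$ is a union of members of $\mathcal L$, and $Y\in\mathcal L$.

Extend the level sets to a maximal chain $Z$. The two bounds in (6) are affine in $y$ and agree with $g$ and $f$ on $Z$, so (6) reduces to (5). Lemmas 3 and 2 give $(x,y)\in conv(F)$. □

Section 4 shows how to compute the relations and coefficients. To obtain the set of [4], use $(S_j)_1\Rightarrow y_j$ and its converse for each monomial. Impose the two cardinality bounds through propositions fixed to true and false.

We now turn to forward systems, where the coefficients have a closed form and all redundancy can be removed. Let $P$ be the hull of such a system. Let $R_j$ be the set of pairs $(S,k)$ that occur in rules (3) with consequent $j$. For a nonempty subset $T$ of a block, put

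$$H_j(T)=\max\big(\{0\}\cup\{\,|T\cap S|-k+1:(S,k)\in R_j\,\}\big).$$

If consequent $j$ is false, then at least $H_j(T)$ propositions in $T$ are false.

Choose $r\ge0$ consequents $j_1,\dots,j_r$ whose values $h_t=H_{j_t}(T)$ satisfy $h_1>\dots>h_r>0$, and set $h_{r+1}=0$. Choose sets $U_t\subseteq C_{j_t}$ with $d_t=l_{j_t}-|C_{j_t}\setminus U_t|\ge1$. These choices define the inequality

$$x(T)\;\le\;|T|-h_1+\sum_{t=1}^r\frac{h_t-h_{t+1}}{d_t}\,v(U_t).\tag{7}$$

For $r=0$ it reads $x(T)\le|T|$.

Say that a 0-1 point has *type* $t\in[r+1]$ if

- exactly $h_t$ propositions in $T$ are false, and
- $v(U_s)=d_s$ for $s<t$, and $v(U_s)=0$ for $s\ge t$.

**Lemma 5** *Inequality (7) is valid for $P$. A feasible 0-1 point satisfies it with equality if and only if the point has a type.*

*Proof:* Given a feasible point, let $t$ be the first index for which consequent $j_t$ is false, or $t=r+1$ if there is none. Then $x(T)\le|T|-h_t$. Also $v(U_s)\ge d_s$ for $s<t$, so the right-hand side of (7) is at least $|T|-h_t$. Equality throughout forces type $t$. Conversely, substitution shows that a point of any type gives equality. □

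Number the elements of $T$ as $1,\dots,|T|$ in the order of their block. Every $T\cap S$ is then an initial segment $[m]$, possibly empty. Setting $x=1$ on $T\setminus[h]$ and $x=0$ elsewhere falsifies every antecedent in $R_j$ whenever $H_j(T)\le h\le|T|$. Indeed, $\min(h,m)\ge m-k+1$ for each such antecedent.

**Lemma 6** *The inequalities (7) and the bounds $0\le x\le 1$, $0\le v\le1$ describe $P$.*

*Proof:* Replace each rule (3) by $(S)_k\Rightarrow y_j$ and $y_j\Rightarrow(C_j)_{l_j}$, treating each $C_j$ as a new block. If some $R_j$ is empty, include the second rule anyway. This is a chain system with $\mathcal L=2^J$, and its hull projects onto $P$.

Suppose $(x,v)$ satisfies (7) and the bounds. For $U\subseteq C_j$, write $d_j(U)=l_j-|C_j\setminus U|$, and define

$$y_j=\min\big(\{1\}\cup\{\,v(U)/d_j(U):U\subseteq C_j,\ d_j(U)\ge1\,\}\big).\tag{8}$$

By Lemmas 2 and 3, it suffices to verify (5) at $(x,v,y)$. In block $C_j$, condition (5) reads $y_j\max(0,d_j(U))\le v(U)\le|U|$, which holds.

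In a block of $N$ we have $g=0$. The observation preceding the lemma gives

$$f(T,Y)=|T|-\max\big(\{0\}\cup\{H_j(T):j\notin Y\}\big).$$

This is the number of $s\in[|T|]$ for which $Y$ contains every $j$ with $H_j(T)\ge s$. Averaging over the level sets turns (5) into

$$x(T)\le\sum_{s=1}^{|T|}\mu_s,\qquad \mu_s=\min\big(\{1\}\cup\{y_j:H_j(T)\ge s\}\big).\tag{9}$$

The $\mu_s$ are nondecreasing. Start with $s=1$. While $s\le|T|$ and $\mu_s<1$, choose $j$ attaining $\mu_s$ and $U$ attaining the minimum in (8). Then $\mu_{s'}=y_j$ for $s\le s'\le H_j(T)$, and we continue from $s=H_j(T)+1$.

Taken in reverse order, the chosen pairs define an inequality (7) whose right-hand side equals $\sum_s\mu_s$. Thus (9) holds. □

For Horn rules, (9) is the formula (1). It is necessary as well as sufficient, by Lemmas 2 and 3.

To identify the facets, define for $t\in[r]$

$$m_t^+=\min\{\,|T\cap S|:(S,k)\in R_{j_t},\ |T\cap S|-k+1=h_t\,\},$$

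$$m_t^-=\max\big(\{0\}\cup\{\,|T\cap S|:(S,1)\in R_{j_s}\text{ for some }s\ge t\,\}\big).$$

Consider the following conditions on (7).

(a) $H_j(T)\le h_1$ for every $j\in J$ with $l_j=|C_j|$.

(b) $|U_t|=1$ whenever $l_{j_t}=|C_{j_t}|$.

(c) For every integer $i$ with $1\le i<|T|$, some $t\in[r]$ has $m_t^-<i<m_t^+$.

The polytope $P$ is full-dimensional, since it contains every 0-1 point with $x=0$ or $v=\mathbf 1$. So (7) defines a facet exactly when every equation satisfied by its tight feasible points is a multiple of (7) written as an equation.

**Lemma 7** *If (7) defines a facet, then (a), (b) and (c) hold.*

*Proof:* For each failure we exhibit a second equation.

Suppose (a) fails for $j$. A tight point has at most $h_1<H_j(T)$ false propositions in $T$. So consequent $j$ is true, and $v=1$ on $C_j$.

Suppose (b) fails for $t$. Then $d_t=|U_t|\ge2$, and at every tight point the variables in $U_t$ are equal to one another.

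Suppose (c) fails for $i$. Let $W$ be the set of false propositions in $T$ at a feasible point of type $t\le r$. The consequents $j_s$ with $s\ge t$ are false, so all their antecedents are false. This gives $[m_t^-]\subseteq W$. It also gives $|W\cap[m_t^+]|\ge h_t=|W|$, so that $W\subseteq[m_t^+]$.

Now either $i\le m_t^-$, in which case $|W\cap[i]|=i$, or $i\ge m_t^+$, in which case $|W\cap[i]|=h_t$. At type $r+1$, $W$ is empty. Hence $x([i])$ is a function $\psi(t)$ of the type alone, and all tight points satisfy

$$x([i])=\psi(1)+\sum_{s=1}^r\big(\psi(s+1)-\psi(s)\big)\,v(U_s)/d_s .$$

Since $\emptyset\ne[i]\ne T$, this is not a multiple of (7). □

**Lemma 8** *If (a), (b) and (c) hold, then (7) defines a facet.*

*Proof:* Call $W\subseteq T$ *admissible for $t$* if $|W|=h_t$ and

$$|W\cap S|\ge|T\cap S|-k+1\quad\text{for all }(S,k)\in R_{j_s},\ s\ge t.\tag{10}$$

Given such a set, put $x=1$ on $T\setminus W$ and $x=0$ elsewhere. Put $v=1$ outside $U_1,\dots,U_r$, and choose $v$ on these sets as type $t$ requires. The consequents $j_s$ with $s\ge t$ have false antecedents, and all other consequents are true. So the point is feasible and tight. The set $[h_t]$ is always admissible, and we call the resulting points *standard*.

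Let $ax+bv=c$ hold at all tight feasible points.

We first use a standard point of type $r+1$, where all consequents are true. Any $x_i$ outside $T$ may be switched, so $a=0$ outside $T$. Any $d_s$ elements of $U_s$ may be the true ones. By (b), either $|U_s|=1$ or $0<d_s<|U_s|$. So $b$ has a constant value $b_s$ on $U_s$.

Next take the standard point of type 1, and switch to 0 one variable $v_i$ outside $U_1,\dots,U_r$, say with $i\in C_j$. If $j$ is one of $j_1,\dots,j_r$, its antecedents are false. Otherwise, either $l_j<|C_j|$ and the consequent stays true, or its antecedents are false by (a). The new point is feasible and tight, so $b_i=0$.

We then show that $a_i=a_{i+1}$ for $1\le i<|T|$. By (c), choose $t$ with $m_t^-<i<m_t^+$. We have $h_t<m_t^+$, since otherwise the antecedent defining $m_t^+$ would have $k=1$, giving $m_t^-\ge m_t^+$. Consider the two sets

$$[h_t+1]\setminus\{i\}\ \text{ and }\ [h_t+1]\setminus\{i+1\}\qquad\text{if }i\le h_t,$$

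$$[h_t-1]\cup\{i\}\ \text{ and }\ [h_t-1]\cup\{i+1\}\qquad\text{if }i>h_t.$$

Let $W$ be either of them. It has size $h_t$ and lies in $[m_t^+]$. To check (10), write $m=|T\cap S|$ and $h=m-k+1\le h_t$. If $h=h_t$, then $s=t$ and $m\ge m_t^+$, so (10) holds. If $h<h_t$, there are three cases.

*Case 1.* $i>h_t$. Then $|W\cap[m]|\ge\min(m,h_t-1)\ge h$.

*Case 2.* $i\le h_t$ and $m<i$. Then $[m]\subseteq W$, and $m\ge h$.

*Case 3.* $i\le h_t$ and $m\ge i$. Then $m>m_t^-$, so $k\ge2$. Hence $|W\cap[m]|\ge\min(m,h_t+1)-1\ge h$.

Both sets are therefore admissible. They differ by an exchange of $i$ and $i+1$, so $a_i=a_{i+1}$.

After subtracting a multiple of (7), we may assume $a=0$. The standard points now give $\sum_{s<t}b_sd_s=c$ for every $t\in[r+1]$. Thus $c=0$ and $b=0$. □

These lemmas give our main result.

**Theorem 3** *The facets of the convex hull of a forward system are defined by precisely the following inequalities:*

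*(i) the inequalities (7) that satisfy (a), (b) and (c);*

*(ii) $x_i\ge0$ and $v_i\le1$, for all $i$;*

*(iii) $v_i\ge0$ for $i\in C_j$, unless $l_j=|C_j|$ and some antecedent in $R_j$ has $k=1$.*

*No facet occurs twice in this list.*

*Proof:* The bounds $x_i\le1$ are instances of (7). By Lemmas 6–8, only the bounds in (ii) and (iii) remain to be examined.

For a bound in (ii), the tight 0-1 points with $x=0$ or $v=\mathbf 1$ span its hyperplane.

The face $v_i=0$ contains all 0-1 points with $x=0$ and $v_i=0$. Outside the stated exception, it also contains each point in which $x$ is a unit vector and $v_i$ is the only false $v$-variable. It is then a facet. In the exceptional case, $v_i=0$ forces $x(S)=0$ for some $S$, so it is not a facet.

Finally, the support of (7) determines $T$, the consequents and the sets $U_t$. Hence the listed inequalities are not multiples of one another. □

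For one Horn rule $(N)_k\Rightarrow y$ with $k\ge2$, the inequalities in (i) with $r=1$ are

$$x(T)\le k-1+(|T|-k+1)y,\qquad |T|\ge k.$$

These are the facets in Theorem 2 of [11]. For one rule (3), we recover [16]. The inequalities with $r\ge2$ express the interaction between rules. An example is the facet $x(N)\le y_1+(n-1)y_2$ used in Theorem 1.

## 4 Properties of Systems of Rules

The descriptions above have exponentially many inequalities, but a violated one is easy to find.

Associate a directed graph $G$ with a chain system as follows. Its nodes are the propositions $y_j$, the constants TRUE and FALSE, and, for each block, the statements $\langle i,k\rangle$ that at least $k$ of its first $i$ propositions are true. We identify $\langle i,0\rangle$ with TRUE and $\langle i,i+1\rangle$ with FALSE. For $1\le k\le i$ there are arcs

$$\langle i-1,k\rangle\to\langle i,k\rangle\to\langle i-1,k-1\rangle,$$

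and each rule in (2) contributes one more arc. The statements $\langle i,k\rangle$ are the variables of a sequential counter, as in Sinz [14].

By induction on $i$, the feasible points correspond to the node sets that contain TRUE, omit FALSE, and have no outgoing arc. Reachability in $G$ therefore determines the relations in Theorem 2(i).

**Algorithm SEP**

*step 0.* Given $(x,y)$, test the bounds and relations of Theorem 2(i). If one is violated, return it.

*step 1.* Group the $y_j$ that are not fixed into classes of mutually implying propositions. List the classes by nonincreasing value of $y$, placing each class after all other classes that it implies. Let $Z_t$ consist of the propositions fixed to true and the first $t$ classes.

*step 2.* For each block, solve the flow problem of Lemma 3 for the level sets of $y$. If all these problems are feasible, stop: the point is in the hull. Otherwise obtain $T$ from a violated cut.

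*step 3.* Compute $f(T,Z_t)$ and $g(T,Z_t)$ for all $t$, and return the violated inequality (6).

**Theorem 4** *The separation problem for the convex hull of a chain system or a forward system can be solved in polynomial time.*

*Proof:* Step 1 produces a maximal chain of $\mathcal L$ that contains the level sets of $y$. Correctness then follows from the proofs of Lemma 3 and Theorem 2. A block of size $n$ requires one maximum flow computation on $O(n(|J|+1))$ arcs. Each value in step 3 is a longest or shortest path length in an acyclic graph whose $O(n^2)$ nodes are the pairs $(i,x([i]))$.

For a forward system, test the bounds and compute (8) by sorting $v$ within each $C_j$. Apply the algorithm to the chain system of Lemma 6. Any violation found is a violation of (9), and the proof of that lemma converts it into an inequality (7). □

It is natural to ask whether some other pattern of overlapping antecedents has equally simple facets. Let $\mathcal S$ be a family of nonempty subsets of a finite set $E$. An *expansion* of $\mathcal S$ is obtained in two steps. First replace the elements of $E$ by disjoint nonempty sets of propositions $x_i$. Then write one or more Horn cardinality rules on each enlarged member of $\mathcal S$, giving every rule a new consequent. The hull of an expansion is full-dimensional, as before.

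**Theorem 5** *If $\mathcal S$ is chained, then in every facet-defining inequality of every expansion, the nonzero coefficients of $x$ are equal. If $\mathcal S$ is not chained, then for every integer $M\ge2$ some expansion has a facet-defining inequality in which two coefficients of $x$ have ratio $M$.*

*Proof:* The first statement follows from Theorem 3.

For the second, suppose we fix some coordinates of the hull and obtain a polytope $Q$ that is full-dimensional in the remaining coordinates. The restrictions of the facet inequalities of the hull describe $Q$, so every facet of $Q$ is defined by one of them. It is thus enough to find the ratio $M$ in a facet of such a $Q$.

A family that is not chained has either two disjoint members inside a third, or two intersecting members neither of which contains the other. We enlarge one element in each relevant region, and fix all other antecedent propositions to 0. We discard unwanted rules by fixing their consequents to 1.

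*Case 1. Two disjoint members inside a third.* The three sets become $A$, $C$ and $A\cup C$. Take $|A|=M+1$ and $|C|=2M$, with the rules

$$(A)_1\Rightarrow y_1,\quad (C)_1\Rightarrow y_2,\quad (A\cup C)_{M+1}\Rightarrow y_3,\quad (A\cup C)_{2M+1}\Rightarrow y_4.$$

Fix $y_4=0$. The resulting $Q$ is full-dimensional, since it allows $x=0$ with any $(y_1,y_2,y_3)$, and any unit vector $x$ with $(1,1,1)$. We claim that it has the facet

$$M\,x(A)+x(C)\le M^2y_1+My_2+My_3.\tag{11}$$

If $y_1=y_2=0$, then $x=0$. If only $y_2$ of the two is 0, then $x(C)=0$ and $x(A)\le M+y_3$. If only $y_1$ is 0, then $x(A)=0$ and $x(C)\le M+My_3$. If $y_1=y_2=1$, the left-hand side is at most $M^2$ when $y_3=0$, and at most $(M-1)(M+1)+2M$ when $y_3=1$. So (11) is valid.

It is tight at the origin and at the following points:

- any $M$ elements of $A$, with $y=(1,0,0)$;
- all of $A$, with $y=(1,0,1)$;
- any $M$ elements of $C$, with $y=(0,1,0)$;
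- all of $C$, with $y=(0,1,1)$.

An equation $ax=by$ through these points has $a$ equal to a constant $\mu$ on $A$ and a constant $\nu$ on $C$. Moreover $b_1=M\mu$, $b_2=M\nu$ and $b_3=\mu=M\nu$. It is therefore a multiple of (11).

*Case 2. Two intersecting members, neither containing the other.* The two sets become $A\cup B$ and $B\cup\{c\}$. Take $A=\{a_1,\dots,a_M\}$ and $B=\{b_1,b_1',\dots,b_M,b_M'\}$, and write a rule for every threshold on each set. Both sets are root paths in a tree with trunk $B$, so Lemma 2 applies.

Consider the $2M$ pairs

$$(\alpha,\beta)=(3\rho+1,\,2\rho+2),\quad(3\rho+3,\,2\rho+2),\qquad \rho=0,\dots,M-1.$$

They form a chain in the componentwise order. Fix the consequent of $(A\cup B)_k$ to the fraction of pairs with $\alpha\ge k$. Fix the consequent of $(B\cup\{c\})_k$ to the fraction with $\beta\ge k$. By Lemma 2, $Q$ is the Minkowski average of the $2M$ polytopes

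$$Q_{\alpha\beta}=conv\{\,x\text{ 0-1}:\ x(A\cup B)\le\alpha,\ x(B\cup\{c\})\le\beta\,\}.$$

Each contains the origin and all unit vectors, so $Q$ is full-dimensional.

Let $w$ give weight $i$ to $a_i,b_i,b_i'$, and weight 1 to $c$. Fix $i\in[M]$, put $\rho=M-i$, and let $D$ be the set of $3\rho$ elements of $A\cup B$ with index greater than $i$.

Over $Q_{3\rho+1,\,2\rho+2}$, the function $wx$ is maximized by $D\cup\{c\}$ together with any one of $a_i,b_i,b_i'$. These sets are feasible, and they contain $c$ and $3\rho+1$ heaviest elements of $A\cup B$.

Over $Q_{3\rho+3,\,2\rho+2}$, write

$$wx=(i-1)\,x(A\cup B)+x(B\cup\{c\})+w'x.$$

Here $w'$ is positive exactly on $D\cup\{a_i\}$ and vanishes on $b_i,b_i'$. The feasible set $D\cup\{a_i,b_i,b_i'\}$ maximizes all three terms. The set $D\cup\{a_i,a_{i-1},b_i,c\}$, with $a_0$ omitted when $i=1$, is feasible and has the same weight. So both are optimal.

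The face of $Q$ maximizing $w$ is the average of the corresponding faces of the $Q_{\alpha\beta}$. Any linear function $z$ that is constant on it must therefore satisfy

$$z(a_i)=z(b_i)=z(b_i')=z(a_{i-1})+z(c),\qquad i\in[M],$$

where $z(a_0)=0$. Thus $z$ is a multiple of $w$, and the face is a facet. Its coefficients on $a_M$ and $c$ have ratio $M$. □

Theorem 5 concerns patterns of overlap. A particular system whose antecedents are not chained may still have a simple hull, for instance when its sets are small.

## 5 Future Work

The description in Theorem 2 is complete but may be redundant. It would be useful to identify its facets when converse rules are present, as Theorem 3 does for forward systems.

Theorem 2 also handles rules $(S)_k\Rightarrow(S')_{k'}$ between arbitrary members of a chained family, at the price of one additional variable per rule. We have eliminated these variables only for forward systems, whose consequent sets are disjoint. We have not treated overlapping consequent sets in the original variables, or consequents that are counted in the antecedents of other rules. The computational value of the new inequalities also remains to be tested.
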